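\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{frontmatter}

\title{H\"older Exponents for the Backward Stability of the Schur Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minenkova, Nitch-Griffin and Olshevsky stated that every Schur decomposition of a matrix $A$ near a fixed $A_0\in\C^{n\times n}$ lies within $K\|A-A_0\|^{1/n}$ of a Schur decomposition of $A_0$. We give a counterexample for each $n\ge4$. We prove by short elementary arguments that the statement holds if $A_0$ is non-derogatory or diagonalizable or $n\le3$, and that it holds for every $A_0$ once $1/n$ is replaced by $3^{-n(n-1)/2}$. We do not determine the optimal exponent for $n\ge 4$.
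\end{abstract}

\begin{keyword}
perturbation theory \sep Schur decomposition \sep H\"older stability \sep plane rotations \sep staircase form \sep invariant subspaces.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The behavior of canonical forms and invariant subspaces under perturbation is a classical subject~\cite{BOP,GLR86,K66}. For the Schur decomposition of a matrix with arbitrary Jordan structure it was taken up by Minenkova, Nitch-Griffin and Olshevsky~\cite{MNO1,MNO2}. This paper concerns the main theorem of~\cite{MNO1}. That theorem cannot be proved at its stated strength, because it is false. We show this, and then prove corrected versions of it.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The letter $C$ stands for positive constants that depend only on the fixed matrix $A_0\in\C^{n\times n}$ and may change from line to line.

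\subsection{Perturbation of Eigenvalues}

The exponent $1/n$ originates in a theorem of Ostrowski~\cite[Appendix~K]{Os73}.

\begin{proposition}\label{eig}
Let $A$ be sufficiently close to $A_0$, and let $\mu_1,\dots,\mu_n$ be its eigenvalues, repeated according to multiplicity. Then the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_0$, repeated in the same way, can be ordered so that $|\mu_i-\lambda_i|\le C\|A-A_0\|^{1/n}$ for all $i$.
\end{proposition}

Perturbing the lower left entry of a Jordan block shows that $1/n$ cannot be increased.

\subsection{Perturbation of the Schur Decomposition}

By a \textit{Schur decomposition} we mean a factorization $A=UTU^*$ with $U$ unitary and $T$ upper triangular. Let $0<\alpha\le1$. We say that $A_0$ is \textit{backward stable with exponent $\alpha$} if there are $K,\epsilon>0$ with the following property. Whenever $\|A-A_0\|<\epsilon$ and $A=UTU^*$ is a Schur decomposition, some Schur decomposition $A_0=U_0T_0U_0^*$ satisfies
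\begin{equation}\label{back}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{\alpha}.
\end{equation}
In these terms the main theorem of~\cite{MNO1} reads as follows.

\begin{claim}[{\cite[Theorem 1.7]{MNO1}}]\label{claim}
Every $A_0\in\C^{n\times n}$ is backward stable with exponent $1/n$.
\end{claim}

However, Schur vectors can move further than the bound of Proposition~\ref{eig} suggests.

\begin{example}\label{ex}
For small $\delta>0$ let
\[
A_0=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\\delta^6&0&0&-\delta^5\\0&0&0&0\end{bmatrix}.
\]
The vectors $(1,0,0,\delta)^\top$ and $(1,\delta^2,\delta^4,0)^\top$ are eigenvectors of $A$ for $0$ and $\delta^2$. Orthonormalizing them, we get a Schur decomposition of $A$ in which $U$ begins with the columns
\[
u_1=(1,0,0,\delta)^\top+O(\delta^2),\qquad u_2=(-\delta,-\delta,0,1)^\top+O(\delta^2).
\]
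The first two columns of any $U_0$ satisfy $A_0v_2=tv_1$ for some $t$. If $t\ne0$, the last entry of $v_1$ is zero. If $t=0$, the second entry of $v_2$ is zero. Hence $\|U-U_0\|\ge\delta/2$, whereas $\|A-A_0\|^{1/4}=O(\delta^{5/4})$.
\end{example}

The example extends to all larger sizes.

\begin{theorem}[Failure of the Exponent $1/n$]\label{fail}
Let $n\ge4$, and let $A_0$ be the nilpotent Jordan matrix with blocks of sizes $n-1$ and $1$. Then $A_0$ is not backward stable with any exponent $\alpha>1/(2n-3)$. In particular, Claim~\ref{claim} is false for every $n\ge4$.
\end{theorem}

\subsubsection{What Remains True}

There are two ways to repair Claim~\ref{claim}. The first keeps all matrices and lowers the exponent.

\begin{theorem}[Backward Stability]\label{main}
Every $A_0\in\C^{n\times n}$ is backward stable with exponent $3^{-n(n-1)/2}$.
\end{theorem}

The second keeps the exponent and restricts the matrix. Recall that a \textit{non-derogatory} matrix has one Jordan block for each eigenvalue.

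\begin{theorem}[The Exponent $1/n$]\label{special}
If $A_0\in\C^{n\times n}$ is non-derogatory, or diagonalizable, or if $n\le3$, then $A_0$ is backward stable with exponent $1/n$.
\end{theorem}

Thus Claim~\ref{claim} holds exactly for $n\le3$.

The proof of Theorem~\ref{main} uses no deflation, Jordan bases, gaps between subspaces or eigenvalue estimates. We write $U$ as a product of plane rotations. If no rotation is too small, then $U_0$ is found by solving a linear equation. Otherwise we delete the small rotations and apply induction.

\subsubsection{Related Work}

The existence of some unspecified exponent in Theorem~\ref{main} also follows from the \L ojasiewicz inequality~\cite[Section~2.6]{BCR}, applied to the semialgebraic functions $d$ and $r$ of Section~\ref{aux}. We do not use that inequality. The forward counterpart of the non-derogatory case is~\cite[Theorem~1.2]{MNO2}. Our proof of this case shares with~\cite{MNO2} the use of kernels of polynomials in $A_0$ and of the QR factorization.

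The tools behind Theorem~\ref{main} have classical sources, although we prove what we need. The subspaces in Lemma~\ref{stair} are those of a staircase form, which goes back to Kublanovskaya~\cite{Ku66}; see also~\cite{EM00}. For nilpotent $A_0$ the lemma is a quantitative instance of Richardson's dense orbit theorem~\cite{R74}. The factorization in Lemma~\ref{rot} and the product formula for minors in its proof are known from the theory of Schubert cells; see~\cite{Lu99,P18}. Sorting invariant flags by their position relative to fixed subspaces is an idea of Spaltenstein~\cite{Sp76}. Example~\ref{ex} was suggested by the simultaneous resolution of the subregular singularity~\cite{Sl80}.

\subsubsection{Organization of the Paper}

Section~\ref{aux} contains two auxiliary lemmas, and Section~\ref{rotations} treats plane rotations. Theorems~\ref{main}, \ref{special} and~\ref{fail} are proved in Sections~\ref{stability}, \ref{cases} and~\ref{failure}. The last of these is independent of the others, which are related as follows.

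\begin{center}
\begin{tikzpicture}[>=stealth,thick,
 box/.style={draw,align=center,font=\small,text width=3.1cm,minimum height=1.1cm}]
\node[box] (a) at (0,0) {\textbf{Lemma \ref{rot}}\\ Plane rotations};
\node[box] (b) at (0,-1.6) {\textbf{Lemma \ref{stair}}\\ Staircase form};
\node[box] (c) at (4.2,0) {\textbf{Theorem \ref{main}}\\ All matrices};
\node[box] (d) at (4.2,-1.6) {\textbf{Lemma \ref{qr}}\\ Orthonormalization};
\node[box] (e) at (8.4,0) {\textbf{Theorem \ref{special}}\\ Exponent $1/n$};
\node[box] (f) at (8.4,-1.6) {\textbf{Proposition \ref{eig}}\\ Eigenvalues};
\draw[->] (a)--(c); \draw[->] (b)--(c); \draw[->] (d)--(c);
\draw[->] (d)--(e); \draw[->] (f)--(e);
\end{tikzpicture}
\end{center}

\section{Auxiliary Results}\label{aux}

For a unitary matrix $U$ put
\begin{align*}
d(U)&=\min\{\|U-U_0\|:\ U_0\text{ is unitary and }U_0^*A_0U_0\text{ is upper triangular}\},\\
r(U)&=\min\{\|A-A_0\|:\ U^*AU\text{ is upper triangular}\}.
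\end{align*}
Then $d(U)\le2$, and $r(U)$ is the distance from $U^*A_0U$ to the upper triangular matrices. So for unitary $U$ and $V$ we have
\begin{equation}\label{lip}
|d(U)-d(V)|\le\|U-V\|,\qquad |r(U)-r(V)|\le2\|A_0\|\,\|U-V\|.
\end{equation}
Any two Schur decompositions $A=UTU^*$ and $A_0=U_0T_0U_0^*$ satisfy
\[
\|T-T_0\|\le\|A-A_0\|+2\|A_0\|\,\|U-U_0\|.
\]
Therefore, to obtain~\eqref{back} it suffices to show that
\begin{equation}\label{goal}
d(U)\le C\|A-A_0\|^\alpha
\end{equation}
whenever $A$ is close to $A_0$ and $U^*AU$ is upper triangular.

The first lemma lets us work with bases that are not orthonormal.

\begin{lemma}\label{qr}
If $U$ is unitary and $A_0X=XR$ for square matrices $X$ and $R$, with $R$ upper triangular, then $d(U)\le C\|X-U\|$.
\end{lemma}

\begin{proof}
Since $d(U)\le2$, we may assume that $\|X-U\|\le1/2$, so $X$ is invertible. Let $Q(Y)$ be the unitary matrix obtained from an invertible $Y$ by the Gram--Schmidt process. The map $Q$ is smooth, hence Lipschitz on the ball $\|Y-I\|\le1/2$. The matrix $U_0=Q(X)=UQ(U^*X)$ differs from $X$ by an upper triangular right factor, so $U_0^*A_0U_0$ is upper triangular. Finally, $\|U_0-U\|=\|Q(U^*X)-Q(I)\|\le C\|X-U\|$.
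\end{proof}

Fix a list $\lambda_1,\dots,\lambda_n$ of the eigenvalues of $A_0$, with multiplicities, and define
\[
\W_0=\C^n,\qquad \W_p=(A_0-\lambda_pI)\W_{p-1}\quad(p=1,\dots,n).
\]
These subspaces are $A_0$-invariant, so $\W_p\subseteq\W_{p-1}$. By the Cayley--Hamilton theorem $\W_n=\{0\}$. A unitary change of basis does not affect backward stability. Until the end of Section~\ref{stability} we therefore assume that
\[
\W_p=\spn\{e_j:\ j\le\dim\W_p\}\quad\text{for all }p.
\]
In particular, \textit{every upper triangular matrix leaves every $\W_p$ invariant}.

\begin{lemma}\label{stair}
Let $B=A_0-E$, where $\|E\|\le1$ and $E\W_{p-1}\subseteq\W_p$ for all $p$. Then $A_0S=SB$ for some $S$ with $\|S-I\|\le C\|E\|$.
\end{lemma}

\begin{proof}
With $S=I+Z$ the equation becomes $A_0Z=ZB-E$. We choose the columns $Ze_1,\dots,Ze_n$ in turn, so that $\|Ze_j\|\le C\|E\|$ and $Ze_j$ lies in every $\W_q$ that contains $e_j$. Let $e_j\in\W_{p-1}\setminus\W_p$. The $j$th column of the equation can be written as
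\[
(A_0-\lambda_pI)Ze_j=Z(B-\lambda_pI)e_j-Ee_j.
\]
Both $(B-\lambda_pI)e_j$ and $Ee_j$ lie in $\W_p$. On this subspace $Z$ is already defined, and $Z\W_p\subseteq\W_p$. So the right-hand side is a known vector of $\W_p$ of norm at most $C\|E\|$. To get $Ze_j$, apply to it a fixed right inverse of the surjection $A_0-\lambda_pI:\W_{p-1}\to\W_p$.
\end{proof}

\section{Plane Rotations and Triangular Projectors}\label{rotations}

A \textit{rotation} is a matrix $G$ that differs from $I$ only in a block
\[
\begin{bmatrix}c&-\bar s\\ s&c\end{bmatrix},\qquad c\ge0,\quad c^2+|s|^2=1,
\]
in two adjacent rows and columns $i,i+1$. We call $|s|$ its \textit{sine}. Note that $\|G-I\|=\sqrt{2-2c}\le\sqrt2\,|s|$.

The \textit{lead} of a nonzero row vector is the position of its first nonzero entry. Let $U$ be unitary with rows $\rho_1,\dots,\rho_n$. For each $j$ choose
\[
z_j\in\rho_j+\spn\{\rho_{j+1},\dots,\rho_n\}
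\]
with the largest possible lead, and call this lead $w(j)$. If $j<j'$ and $w(j)=w(j')$, then subtracting a multiple of $z_{j'}$ would increase the lead of $z_j$. So $w$ is a permutation, and
\begin{equation}\label{leads}
\{w(j),\dots,w(n)\}\text{ is the set of leads occurring in }\spn\{\rho_j,\dots,\rho_n\}.
\end{equation}
Let $\ell(U)$ be the number of inversions of $w$. Then $\ell(U)\le n(n-1)/2$.

\begin{lemma}\label{rot}
Let $U$ be unitary, and let $\F_k$ be the span of its first $k$ columns. Below, the $G_j$ are rotations and $D$ is a diagonal unitary matrix.
\begin{itemize}
\item[(i)] If $U=G_1\cdots G_mD$, then $\ell(U)\le m$.
\item[(ii)] There is a factorization $U=G_1\cdots G_{\ell(U)}D$ such that the product $\sigma$ of the sines is positive and each $\F_k$ is the range of an upper triangular projector $P_k=P_k^2$ with $\|P_k\|\le1/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
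(i) Multiplying on the left by a rotation in rows $i,i+1$ can change the span in~\eqref{leads} only for $j=i+1$. Hence it either preserves $w$ or interchanges $w(i)$ and $w(i+1)$. Since $\ell(D)=0$, (i) follows.

(ii) Let $U_k$ consist of the first $k$ columns of $U$. Call the $j$th row of $U_k$ a \textit{pivot row} if $w(j)\le k$, and let $M_k(U)$ be the $k\times k$ matrix of pivot rows. If $w(j)>k$, the first $k$ entries of $z_j$ vanish, so the $j$th row of $U_k$ is a combination of the rows below it. Working upwards from the last row, we see that
\begin{equation}\label{pivot}
\text{each non-pivot row of $U_k$ is a combination of pivot rows below it.}
\end{equation}

By induction on $\ell(U)$ we construct a factorization with $\sigma>0$ and
\begin{equation}\label{det}
|\det M_k(U)|\ge\sigma\qquad(k=1,\dots,n).
\end{equation}
If $\ell(U)=0$, then $U$ is upper triangular by~\eqref{leads}, hence diagonal, and~\eqref{det} holds with $\sigma=1$.

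Otherwise $w(i)>w(i+1)$ for some $i$. Write $z_i=\rho_i+t\rho_{i+1}+\cdots$, and take the rotation $G$ in rows $i,i+1$ with $(-s,c)$ proportional to $(1,t)$. Then $s\ne0$. Row $i+1$ of $V=G^*U$ is $-s\rho_i+c\rho_{i+1}$, so $z_i$ lies in the span of rows $i+1,\dots,n$ of $V$. By~\eqref{leads}, passing from $U$ to $V$ does interchange $w(i)$ and $w(i+1)$. Thus $\ell(V)=\ell(U)-1$.

If both or neither of the rows $i,i+1$ of $V_k$ are pivot rows, then $\det M_k(U)=\det M_k(V)$. In the remaining case the pivot row is row $i$ in $V_k$ and row $i+1$ in $U_k$. As $U=GV$, the matrix $M_k(U)$ arises from $M_k(V)$ on replacing row $i$ of $V_k$ by
\[
s\cdot(\text{row $i$ of }V_k)+c\cdot(\text{row $i+1$ of }V_k).
\]
By~\eqref{pivot} for $V$, the second term is a combination of the other rows of $M_k(V)$. Hence $\det M_k(U)=s\det M_k(V)$. Placing $G$ in front of the factorization of $V$ now gives~\eqref{det}.

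All singular values of $M_k(U)$ are at most $1$, so $\|M_k(U)^{-1}\|\le1/\sigma$ by~\eqref{det}. Let $Y_k$ be the $k\times n$ submatrix of $I$ that selects the pivot rows, so that $Y_kU_k=M_k(U)$. Then
\[
P_k=U_kM_k(U)^{-1}Y_k
\]
is a projector onto $\F_k$ of norm at most $1/\sigma$. Its $j$th row lists the coefficients that express the $j$th row of $U_k$ through the pivot rows. By~\eqref{pivot}, $P_k$ is upper triangular.
\end{proof}

\section{Backward Stability}\label{stability}

\begin{proof}[Proof of Theorem~\ref{main}]
\textit{Step 1: a linear estimate.} Let $U$ be unitary. Take $\sigma$ and $P_1,\dots,P_n$ from Lemma~\ref{rot}(ii), and put $P_0=0$. We show that
\begin{equation}\label{linear}
d(U)\le C\sigma^{-2}\,r(U).
\end{equation}
Since $P_n=I$, we have $A_0=B+E$, where
\[
B=\sum_{k=1}^nP_kA_0(P_k-P_{k-1}),\qquad E=\sum_{k=1}^n(I-P_k)A_0(P_k-P_{k-1}).
\]
For $k>j$ the matrix $P_k-P_{k-1}$ vanishes on $\F_j$. So $B$ leaves every $\F_j$ invariant, that is, $BU=UR$ with $R$ upper triangular.

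The range of $P_k-P_{k-1}$ lies in $\F_k$, and $I-P_k$ vanishes there. Hence the sum defining $E$ does not change if we subtract from $A_0$ any matrix that leaves all the $\F_k$ invariant. We use this twice.
\begin{itemize}
\item Subtracting a matrix $A$ that attains the minimum in $r(U)$ gives $\|E\|\le4n\sigma^{-2}r(U)$.
\item Subtracting $\lambda_pI$ gives $E\W_{p-1}\subseteq\W_p$, because the $P_k$ are upper triangular and so preserve $\W_{p-1}$ and $\W_p$.
\end{itemize}
If $\|E\|>1$, then~\eqref{linear} follows from $d(U)\le2$. Otherwise take $S$ from Lemma~\ref{stair}. Then $A_0(SU)=(SU)R$, and Lemma~\ref{qr} gives $d(U)\le C\|S-I\|\le C\|E\|$. This proves~\eqref{linear}.

\medskip
\textit{Step 2: deleting small rotations.} We prove by induction on $m\le n(n-1)/2$ that
\begin{equation}\label{ind}
d(U)\le C\,r(U)^{1/3^m}\quad\text{for all unitary $U$ with }\ell(U)\le m.
\end{equation}
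This is clear if $r(U)=0$ or $r(U)\ge1$. So let $r(U)=\delta^{3^m}$ with $0<\delta<1$. We need $d(U)\le C\delta$, and by induction we may assume that $\ell(U)=m$. List the sines in the factorization of Lemma~\ref{rot}(ii) by size, as $s_0\ge s_1\ge\dots\ge s_{m-1}$.

Suppose first that $s_k>\delta^{3^k}$ for every $k$. This includes the case $m=0$. Then
\[
\sigma^2\ge\delta^{2(1+3+\dots+3^{m-1})}=\delta^{3^m-1},
\]
and~\eqref{linear} gives $d(U)\le C\delta$.

Suppose instead that $s_k\le\delta^{3^k}$ for some $k<m$. Delete from the factorization the rotations with sines $s_k,\dots,s_{m-1}$, and call the resulting product $V$. Then $\|U-V\|\le C\delta^{3^k}$, so $r(V)\le C\delta^{3^k}$ by~\eqref{lip}. Also $\ell(V)\le k$ by Lemma~\ref{rot}(i). The induction hypothesis gives $d(V)\le C\delta$, and~\eqref{lip} gives $d(U)\le C\delta$.

This proves~\eqref{ind}. If $A=UTU^*$ is a Schur decomposition, then $r(U)\le\|A-A_0\|$. So the case $m=n(n-1)/2$ yields~\eqref{goal} with $\alpha=3^{-n(n-1)/2}$.
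\end{proof}

\section{Matrices for Which the Exponent $1/n$ Holds}\label{cases}

\begin{proof}[Proof of Theorem~\ref{special}]
Let $A=UTU^*$ be a Schur decomposition with $\varepsilon=\|A-A_0\|$ small and positive. In each case we verify~\eqref{goal} with an exponent of at least $1/n$.

\medskip
\textit{Non-derogatory $A_0$.} By Proposition~\ref{eig}, order the eigenvalues of $A_0$ so that $|\lambda_i-t_{ii}|\le C\varepsilon^{1/n}$. Put $N_k=\prod_{i\le k}(A_0-\lambda_iI)$. The subspaces $\ker N_k$ are nested and $A_0$-invariant, and $\dim\ker N_k=k$ because $A_0$ is non-derogatory.

The matrix $\prod_{i\le k}(A-t_{ii}I)$ annihilates the $k$th column $u_k$ of $U$, so $\|N_ku_k\|\le C\varepsilon^{1/n}$. Only finitely many matrices can occur as $N_k$, and each is bounded below on the orthogonal complement of its kernel. Hence there are $x_k\in\ker N_k$ with $\|x_k-u_k\|\le C\varepsilon^{1/n}$. For small $\varepsilon$ the matrix $X=[x_1,\dots,x_n]$ is invertible, and its first $k$ columns span $\ker N_k$. So $X^{-1}A_0X$ is upper triangular, and Lemma~\ref{qr} gives $d(U)\le C\varepsilon^{1/n}$.

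\medskip
\textit{Diagonalizable $A_0$.} We use the standard similarity between nearby spectral projectors; see~\cite{K66}. Fix small circles $\Gamma_\lambda$ around the distinct eigenvalues $\lambda$ of $A_0$, and put
\begin{gather*}
\Pi_\lambda(A)=\frac1{2\pi i}\oint_{\Gamma_\lambda}(zI-A)^{-1}dz,\\
S=\sum_\lambda\Pi_\lambda(A_0)\Pi_\lambda(A),\qquad B=\sum_\lambda\lambda\,\Pi_\lambda(A).
\end{gather*}
The integral shows that $U^*BU$ is upper triangular and that $\|\Pi_\lambda(A)-\Pi_\lambda(A_0)\|\le C\varepsilon$. Thus $\|S-I\|\le C\varepsilon$. The $\Pi_\lambda(A)$ are mutually annihilating projectors, and $A_0\Pi_\lambda(A_0)=\lambda\Pi_\lambda(A_0)$, so $A_0S=SB$. Lemma~\ref{qr} with $X=SU$ gives $d(U)\le C\varepsilon$.

\medskip
\textit{The case $n\le3$.} The only matrices not yet covered have $n=3$ and one eigenvalue $\lambda$, with Jordan blocks of sizes $2$ and $1$. Then $U^*A_0U=\lambda I+\gamma ab^*$, where $\gamma=\|A_0-\lambda I\|$ and the vectors $a,b$ are orthonormal. Put $\delta=(3\varepsilon/\gamma)^{1/3}$, which we may assume to be less than $1/2$. Since $\|U^*A_0U-T\|=\varepsilon$,
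\begin{equation}\label{ab}
|a_ib_j|\le\delta^3/3\qquad(i>j).
\end{equation}
Let $k$ be the last index with $|a_k|>\delta$, and let $h$ be the first index with $|b_h|>\delta$. By~\eqref{ab}, $k\le h$. If $k=h$, then~\eqref{ab} gives $|a_i|\le\delta^2/3$ for $i>k$ and $|b_i|\le\delta^2/3$ for $i<k$. This implies $|b^*a|\ge\delta^2-2\delta^2/3>0$, a contradiction. So $k<h$.

Replace by zeros the entries of $a$ after the $k$th and the entries of $b$ before the $h$th, and normalize. The resulting vectors $a',b'$ are orthonormal and within $C\delta$ of $a,b$, and $a'(b')^*$ is upper triangular. Completing both pairs by cross products, we get the unitary matrix
\[
Q=[\,a,\ b,\ \overline{a\times b}\,]\,[\,a',\ b',\ \overline{a'\times b'}\,]^*.
\]
It satisfies $\|Q-I\|\le C\delta$ and $(UQ)^*A_0(UQ)=\lambda I+\gamma a'(b')^*$. Hence $d(U)\le C\varepsilon^{1/3}$.
\end{proof}

\section{Two Jordan Blocks and Failure of the Exponent $1/n$}\label{failure}

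\begin{proof}[Proof of Theorem~\ref{fail}]
We have $A_0e_1=A_0e_n=0$ and $A_0e_j=e_{j-1}$ for $2\le j\le n-1$. For small $\delta>0$ put
\[
A=A_0+\delta^{2n-3}e_{n-1}(\delta e_1-e_n)^\top,\qquad
x=e_1+\delta e_n,\qquad y=\sum_{j=1}^{n-1}\delta^{2j-2}e_j.
\]
Then $\|A-A_0\|\le2\delta^{2n-3}$, $Ax=0$ and $Ay=\delta^2y$. Applying the Gram--Schmidt process to $x$ and $(x-y)/\delta=e_n-\delta e_2+O(\delta^3)$ gives
\[
u_1=e_1+\delta e_n+O(\delta^2),\qquad u_2=e_n-\delta e_1-\delta e_2+O(\delta^2).
\]
Both $\spn\{u_1\}$ and $\spn\{u_1,u_2\}$ are $A$-invariant. By triangularizing the compression of $A$ to $\{u_1,u_2\}^\perp$, we complete $u_1,u_2$ to the matrix $U$ of a Schur decomposition of $A$.

Let $A_0=U_0T_0U_0^*$ be any Schur decomposition, and let $v_1,v_2$ be the first two columns of $U_0$. The diagonal of $T_0$ is zero, so $A_0v_2=tv_1$ for some $t\in\C$.
\begin{itemize}
\item If $t\ne0$, then $v_1$ lies in the range of $A_0$, so its last entry is $0$. The last entry of $u_1$ is $\delta+O(\delta^2)$.
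\item If $t=0$, then $v_2\in\ker A_0=\spn\{e_1,e_n\}$, so its second entry is $0$. The second entry of $u_2$ is $-\delta+O(\delta^2)$.
\end{itemize}
In both cases $\|U-U_0\|\ge\delta/2$. So~\eqref{back} would give $\delta/2\le K(2\delta^{2n-3})^\alpha$ for all small $\delta$, which forces $\alpha\le1/(2n-3)$. For $n\ge4$ this is less than $1/n$.
\end{proof}

\begin{remark}
The argument in~\cite[Section~5]{MNO1} deflates $A$ and $A_0$ one eigenvector at a time, and it has two gaps. First, each step bounds the new error by a power of the previous error, so the exponents multiply. Second, the deflation of $A_0$ depends on $A$, and so do the constants attached to it. In the example above, $u_1$ is an exact eigenvector of $A_0$, but the compression of $A_0$ to $u_1^\perp$ has the nonzero singular value $\delta/\sqrt{1+\delta^2}$. The constant in the kernel estimate~\cite[Proposition~4.4]{MNO1} is therefore unbounded at the second step.
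\end{remark}

In conclusion, every matrix is backward stable with a H\"older exponent that depends only on its size. The best such exponent is $1/n$ for $n\le3$. For $n\ge4$ it lies between $3^{-n(n-1)/2}$ and $1/(2n-3)$, and we leave its value open.

\begin{thebibliography}{99}

\bibitem{BOP} T. Bella, V. Olshevsky, U. Prasad, \textit{Lipschitz stability of canonical Jordan bases of $H$-selfadjoint matrices under structure-preserving perturbations}, Linear Algebra Appl., 428, 2008, 2130--2176.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \textit{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{EM00} A. Edelman, Y. Ma, \textit{Staircase failures explained by orthogonal versal forms}, SIAM J. Matrix Anal. Appl., 21, 2000, 1004--1025.

\bibitem{GLR86} I. Gohberg, P. Lancaster, L. Rodman, \textit{Invariant Subspaces of Matrices with Applications}, Wiley, New York, 1986.

\bibitem{K66} T. Kato, \textit{Perturbation Theory for Linear Operators}, Springer, New York, 1966.

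\bibitem{Ku66} V. N. Kublanovskaya, \textit{On a method of solving the complete eigenvalue problem for a degenerate matrix}, USSR Comput. Math. Math. Phys., 6, 4, 1966, 1--14.

\bibitem{Lu99} J.-H. Lu, \textit{Coordinates on Schubert cells, Kostant's harmonic forms, and the Bruhat Poisson structure on $G/B$}, Transform. Groups, 4, 1999, 355--374.

\bibitem{MNO1} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \textit{Backward stability of the Schur decomposition under small perturbation}, arXiv:2108.02312, 2021. Statements and numbering refer to the arXiv text.

\bibitem{MNO2} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \textit{Gohberg-Kaashoek numbers and forward stability of the Schur canonical form}, arXiv:2110.15334, 2021.

\bibitem{Os73} A. M. Ostrowski, \textit{Solution of Equations in Euclidean and Banach Spaces}, Academic Press, New York, 1973.

\bibitem{P18} D. Pickrell, \textit{Complex groups and root subgroup factorization}, J. Lie Theory, 28, 2018, 1095--1118.

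\bibitem{R74} R. W. Richardson, \textit{Conjugacy classes in parabolic subgroups of semisimple algebraic groups}, Bull. London Math. Soc., 6, 1974, 21--24.

\bibitem{Sl80} P. Slodowy, \textit{Simple Singularities and Simple Algebraic Groups}, Lecture Notes in Mathematics, 815, Springer, Berlin, 1980.

\bibitem{Sp76} N. Spaltenstein, \textit{The fixed point set of a unipotent transformation on the flag manifold}, Indag. Math., 38, 1976, 452--456.

\end{thebibliography}

\end{document}
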